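# The Minimax Rate for Estimating the Squared Wasserstein Distance between Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the squared 2-Wasserstein distance can be estimated from $n$ samples of two $s$-Hölder densities that are bounded away from zero. On the $d$-dimensional torus, for every $s>0$ and every $d$, the minimax risk is $n^{-r+o(1)}$ with

$$r=\min\Big\{\frac12,\ \ \frac{4(s+1)}{4s+d},\ \ \frac{3(3s+2)}{6s+2d},\ \ \frac{2(s+1)^2}{2s+d}\Big\}.$$

The same holds on the unit cube for $s\le 1$, and each of the four terms is the smallest for some $(s,d)$. The rate is polynomially faster than the known plug-in rate whenever the latter is polynomially slower than $n^{-1/2}$. For $s\ge1$, the range of dimensions that allow efficient estimation doubles from $d<2s+4$ to $d<4s+8$. When one density is known to be uniform we also find the minimax exponent, which has infinitely many phase transitions as $s\to0$. The estimator expands the distance around a pilot estimate and keeps selected interactions between dyadic frequencies.

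## 1 Introduction

Estimating one number attached to a distribution is often easier than estimating the distribution. For smooth integral functionals of an $s$-Hölder density the optimal error is classical and equals $n^{-\min\{1/2,\,4s/(4s+d)\}}$ [1, 2, 11]. Much less is known for the squared Wasserstein distance $W_2^2$, a standard way of comparing distributions in machine learning. The distance between empirical measures has error $n^{-2/d}$ when $d>4$ [4], and without further assumptions this is optimal up to logarithms [18, 19]. For $s$-Hölder densities on the torus that are bounded below, plugging in density estimators gives error $n^{-\min\{1/2,r_0\}}$, where

$$r_0=\frac{2s+2}{2s+d},$$

and an efficient central limit theorem when $d<2s+4$ [17]. To our knowledge this is the best available guarantee, and the optimal rate has not been identified for any $d>2s+4$.

Two features separate $W_2^2$ from an integral functional. First, a perturbation of amplitude $a$ and wavelength $\ell$ contributes about $\ell^2a^m$ to the term of order $m$ in its Taylor expansion. The factor $\ell^2$ is the same at every order. This shifts the usual balance between bias and variance, so that terms beyond the quadratic one can decide the rate. Second, the distance compares the fine structure of one density at $x$ with that of the other at $T(x)$, where $T$ is the optimal map. Structure finer than our uncertainty about $T$ cannot be aligned.

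We show that these two effects account for the whole difficulty of the problem. They lead to the exponents

$$r_m=\frac{m(ms+2)}{2ms+(m-1)d}\quad(m\ge2),\qquad r_\star=\frac{2(s+1)^2}{2s+d},\tag{1}$$

all of which exceed $r_0$. With two unknown densities the minimax exponent is $\min\{1/2,r_2,r_3,r_\star\}$. With a uniform reference measure there is nothing to align, and the exponent is $\min\{1/2,r_2,r_3,r_4,\dots\}$. For instance, for two Lipschitz densities in dimension eleven the plug-in guarantee is $n^{-4/13}$, while our estimator is asymptotically normal at the rate $n^{-1/2}$.

**Related work.** The closest work is that of Manole, Balakrishnan, Niles-Weed and Wasserman [17], whose model we adopt. Other plug-in bounds appear in [6], and the estimation of the map is studied in [8]. Kato and Wang [10] study how the rates without smoothness depend on the separation between the measures. For $W_1$, Liang [14] shows that plug-in estimation is optimal up to logarithms even under smoothness, in contrast with our findings for $W_2^2$. Jacobs and Phillips [9] estimate $W_2^2$ on the cube, for $s<1$, to error $\varepsilon$ in time $\varepsilon^{-\max\{2,(d+1+o(1))/(1+s)\}}$. We determine the sample complexity of their problem.

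Several of our tools have earlier sources. Correcting a pilot by unbiased estimates of Taylor terms, and discarding some high-frequency interactions, are ideas from [2, 11, 20]. The linearized Monge–Ampère equation is used in [15, 16], and lower bounds by moment matching go back to [13]. What we add is a bound on the derivatives of $W_2^2$ of every order, the selection rule that it suggests, and two constructions showing that the rule is optimal.

## 2 Problem Formulation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For a pair $\mu=(p,q)$ of probability densities, write $F(\mu)=W_2^2(p,q)$, computed with the geodesic distance. The space $C^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Its norm dominates the supremum norm and satisfies $\|1\|_{C^s}=1$. For fixed $s>0$ and $M>1$, set

$$\mathcal P=\{p \text{ a density on }\mathbb T^d:\ \|p\|_{C^s}\le M,\ p\ge 1/M\}.$$

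We observe $n$ independent samples from each of $p,q\in\mathcal P$, with pair of empirical measures $\mu_n$. We study

$$\mathcal R_n=\inf_{\hat F}\ \sup_{p,q\in\mathcal P}\ \mathbb E|\hat F-F(p,q)|.$$

Let $\mathcal R_n^{\rm unif}$ be the same risk when $q\equiv1$ is known. To treat both problems together, set $\kappa=1$ for the first and $\kappa=0$ for the second. When $\kappa=0$, every empirical measure of $q$ is replaced by $q$ itself.

We use the following facts from the regularity theory of optimal transport [3, 5]; see [17] for this uniform version. If $p,q$ are positive and Hölder, there is a unique periodic function $u$ of mean zero such that $|x|^2/2+u$ is convex and $T=\mathrm{id}+\nabla u$ pushes $p$ to $q$. This map is optimal, $F(\mu)=\int|\nabla u|^2p$, and

$$q(T)\det DT=p.\tag{2}$$

For every non-integer $t>0$,

$$p,q\ge1/\Lambda,\quad \|p\|_{C^t},\|q\|_{C^t}\le\Lambda\quad\Longrightarrow\quad\|u\|_{C^{t+2}}\le C(d,t,\Lambda).\tag{3}$$

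By (2), the eigenvalues of $DT$ are then bounded above and away from zero.

Let $v$ be the corresponding function for transport from $q$ to $p$. Up to additive constants, the Kantorovich potentials are $\Phi(\mu)=(-2u,-2v)$. Write $\langle\cdot,\cdot\rangle$ for the integral pairing, summed over the two components. Duality gives

$$\langle\Phi(\mu),\mu'-\mu\rangle\le F(\mu')-F(\mu)\le\langle\Phi(\mu'),\mu'-\mu\rangle.\tag{4}$$

## 3 Multiscale Bias Correction

Our estimator is a Taylor expansion of $F$, so we begin by bounding its derivatives. A *direction* is a pair $\nu=(f,g)$ of trigonometric polynomials of mean zero. Fix $0<\alpha<\min\{s,1\}$, let $R=\nabla(-\Delta)^{-1}$ act on each component, and define

$$\|\nu\|_{-1}=\|R\nu\|_{L^2},\qquad [\nu]_N=\|\nu\|_{C^\alpha}+N\|R\nu\|_{C^\alpha}.$$

**Proposition 1.** *Let $\mu=(p,q)$ be trigonometric polynomial densities with $p,q\ge1/\Lambda$ and $C^\alpha$ norms at most $\Lambda$. Then $F$ is infinitely differentiable near $\mu$ along any finite-dimensional space of directions. Let $\nu_1,\dots,\nu_m$ be directions, $m\ge2$, and suppose that either*

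*(a) $\mu,\nu_2,\dots,\nu_m$ have degree at most $2N$, where $N\ge1$; or*

*(b) $q\equiv1$, the second component of every $\nu_i$ is zero, and $N=1$.*

*Then*

$$|D^mF(\mu)[\nu_1,\dots,\nu_m]|\le C(d,m,\alpha,\Lambda)\,\|\nu_1\|_{-1}\|\nu_2\|_{-1}\prod_{i=3}^m[\nu_i]_N.\tag{5}$$

**Proof.** See Section 6.1. ∎

In (5), two of the directions gain a derivative. Every further direction is charged for its amplitude, and for the displacement it causes relative to the wavelength $1/N$. There is no restriction on the degree of $\nu_1$.

To use this bound we split the densities by frequency. Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $S_N$ be the Fourier multiplier $\chi(k/N)$, and put

$$\beta_0=\frac1{2s+d},\qquad N_j=2^jn^{\beta_0},\qquad \Pi_0=S_{N_0},\qquad \Pi_j=S_{N_j}-S_{N_{j-1}}.$$

Define $\bar r=\min_{m\ge2}r_m$ if $\kappa=0$, and $\bar r=\min\{r_\star,\min_{m\ge2}r_m\}$ if $\kappa=1$. The minimum over $m$ is attained because $r_m\to\infty$.

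Suppose first that $d\ge2s+4$, so that $r_0\le1/2$. Choose a target exponent $\rho$ with

$$r_0<\rho<\bar r,\qquad \rho\le\tfrac12+(s+1)\beta_0,\tag{6}$$

and set

$$\bar\beta=\frac{\rho}{2s+2},\qquad \gamma(\beta)=s\beta_0-\kappa(\beta-\beta_0).$$

Condition (6) gives $\bar\beta>\beta_0$ and $\gamma(\bar\beta)>0$. Let $J$ be the largest index with $N_J\le n^{\bar\beta}$, and let $K=1+\lceil1/\gamma(\bar\beta)\rceil$.

Given a tuple $(j_1,\dots,j_m)\in\{0,\dots,J\}^m$, let $\beta_1\ge\dots\ge\beta_m$ be the numbers $\log_nN_{j_i}$ in decreasing order. Proposition 1 will show that the interaction of these frequencies is at most about $n^{-B}$, where

$$B=\beta_1+\beta_2+s\sum_{i=1}^m\beta_i-\kappa\sum_{i=3}^m(\beta_2-\beta_i).\tag{7}$$

We estimate only the interactions that might exceed the target error. Their index set $\mathcal K_m$ consists of the tuples with $B\le\rho$.

If $d<2s+4$, no higher-order correction is needed. We then take $J=0$, $K=1$ and $\rho=\min\{r_0,1\}>1/2$.

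> **Algorithm 1: Multiscale Bias Correction**
>
> 1. From each sample, take disjoint groups $0,\dots,K$ of $n'=\lfloor n/\log n\rfloor$ observations. Let $\mu^{(i)}$ be the empirical pair of group $i$, and $\mu^*$ that of all observations outside group $0$.
> 2. Form the pilot $\hat\mu=\Pi_0\mu^{(0)}$. If it is not strictly positive, return $0$.
> 3. For $1\le i\le K$, set $\hat e^{(i)}_0=\Pi_0\mu^{(i)}-\hat\mu$ and $\hat e^{(i)}_j=\Pi_j\mu^{(i)}$ for $1\le j\le J$.
> 4. Return, as $\hat F$, the following quantity clipped to $[-1,d+1]$:
> $$F(\hat\mu)+\langle\Phi(\hat\mu),S_{N_J}\mu^*-\hat\mu\rangle+\sum_{m=2}^K\frac1{m!}\sum_{(j_1,\dots,j_m)\in\mathcal K_m}D^mF(\hat\mu)\big[\hat e^{(1)}_{j_1},\dots,\hat e^{(m)}_{j_m}\big].$$

The order $K$ does not depend on $n$, so the sum has polylogarithmically many terms. As Section 6.1 shows, each term is obtained by solving finitely many linear elliptic equations.

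## 4 Risk Analysis

We first show that the error of Algorithm 1 is an empirical average plus a remainder of the target order.

**Theorem 2.** *With the parameters of Section 3, for every $\eta>0$ and uniformly over the model,*

$$\mathbb E\big|\hat F-F(\mu)-\langle\Phi(\mu),\mu_n-\mu\rangle\big|\le C_\eta\,n^{-\rho+\eta}+o(n^{-1/2}).\tag{8}$$

**Proof.** See Section 6.2. ∎

If $\bar r\le1/2$, we may take $\rho$ arbitrarily close to $\bar r$, so the minimax risk is at most $n^{-\bar r+o(1)}$. If $\bar r>1/2$, we may take $\rho>1/2$. The risk is then $O(n^{-1/2})$, and

$$\sqrt n\,(\hat F-F(\mu))\ \Longrightarrow\ \mathcal N\big(0,\ 4\operatorname{Var}_p u+4\operatorname{Var}_q v\big).\tag{9}$$

This variance is the efficiency bound identified in [17]. The next two subsections show that the exponents cannot be improved.

### 4.1 Uniform Reference Measure

When $q$ is uniform, each order of the Taylor expansion supplies its own obstruction.

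**Theorem 3.** *For every $m\ge2$ there is $c>0$ such that $\mathcal R_n^{\rm unif}\ge c\,n^{-\min\{1/2,r_m\}}$ for all large $n$. Consequently,*

$$\mathcal R^{\rm unif}_n=n^{-\min\{1/2,\,r_2,\,r_3,\,\dots\}+o(1)}.$$

**Proof.** See Section 6.3. ∎

Cross-multiplication shows that $r_{m+1}-r_m$ has the sign of

$$2m(m+1)s^2+d\big((m^2-m-1)s-2\big).\tag{10}$$

This expression increases in $m$ and in $s$, and its positive root $s_m$ decreases to zero. Thus $r_2$ is the smallest of the $r_m$ for $s\ge s_2$, and $r_m$ is the smallest for $s_m\le s\le s_{m-1}$. Since $\min_mr_m\to2/d$ as $s\to0$, the rate has infinitely many regimes in every dimension $d\ge5$.

### 4.2 Two Unknown Densities

When both densities can be rough, the alignment error dominates all orders beyond the third.

**Theorem 4.** *For every $s>0$ and $d\ge1$,*

$$\mathcal R_n=n^{-r+o(1)},\qquad r=\min\{1/2,\,r_2,\,r_3,\,r_\star\}.$$

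*Moreover, $\mathcal R_n\asymp n^{-1/2}$ and (9) holds whenever*

$$d<\min\{4s+8,\ \ 6s+6,\ \ 4s^2+6s+4\}.\tag{11}$$

**Proof.** See Section 6.4. ∎

If $d$ exceeds the right side of (11), then $r<1/2$ and the parametric rate is unattainable. The table compares the exponents for $d=30$.

| $s$ | Plug-in [17] | Two unknown densities | Uniform reference |
|---|---|---|---|
| 0.1 | 0.073 | 0.080 ($r_\star$) | 0.103 ($r_6$) |
| 0.5 | 0.097 | 0.145 ($r_\star$) | 0.167 ($r_3$) |
| 1 | 0.125 | 0.227 ($r_3$) | 0.227 ($r_3$) |
| 3 | 0.222 | 0.381 ($r_2$) | 0.381 ($r_2$) |
| 6 | 0.333 | 0.5 | 0.5 |

For $s\le1$, periodicity is not needed.

**Corollary 5.** *For $0<s\le1$, the rates in Theorems 3 and 4 also hold for densities on $[0,1]^d$ with the Euclidean distance.*

**Proof.** See Section 6.5. ∎

The sample complexity of the problem in [9] is therefore $\varepsilon^{-1/r+o(1)}$. In particular, the running time $\varepsilon^{-2}$ obtained there in the plane is impossible once $d>\min\{6s+6,\,4s^2+6s+4\}$.

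## 5 Discussions

Beyond the parametric term, the error in estimating $W_2^2$ between smooth densities has three sources.

**(i)** Perturbations too weak to be detected change the quadratic term. They give $r_2$, the analogue of the classical rate for integral functionals.

**(ii)** Perturbations whose first $m-1$ moments agree can still differ at order $m$. They give $r_m$.

**(iii)** An uncertain displacement can move a fine ripple in or out of phase with its counterpart. This gives $r_\star$.

Algorithm 1 shows that no other source affects the exponent. Outside the range (11), our bounds for two densities match only up to a factor $n^{o(1)}$. The estimator uses the value of $s$, and we have not analyzed its running time. Domains with a boundary are covered only in the case of the cube with $s\le1$.

## 6 Appendix

Constants hidden by $\lesssim$ do not depend on $n$, on the frequencies, or on the particular densities in the class. We often use Bernstein's inequalities for a trigonometric polynomial $h$ of degree at most $2N$:

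$$\|\nabla^kh\|_X\lesssim N^k\|h\|_X\quad(X=L^2,L^\infty,C^\alpha),\qquad \|h\|_{C^\alpha}\lesssim N^\alpha\|h\|_\infty.$$

### 6.1 Proof of Proposition 1

By (3), $u$ is smooth, its $C^{2+\alpha}$ norm is bounded, and $T$ is uniformly bi-Lipschitz. Put

$$A=q(T)\operatorname{cof}DT=p\,(DT)^{-1},\qquad a=(\det DT)\,(\nabla q)(T).$$

The matrix $A$ is uniformly elliptic and bounded in $C^\alpha$. The cofactor matrix is divergence free, so the linearization of (2) in $u$ is

$$w\mapsto\operatorname{div}(A\nabla w)=A:D^2w+a\cdot\nabla w.$$

This is an isomorphism from the mean-zero functions in $C^{2+\alpha}$ onto those in $C^\alpha$. Along a finite-dimensional space of directions, the implicit function theorem gives a smooth branch of solutions of (2). On that branch $I+D^2u$ stays positive, so the solutions are the optimal potentials. The same applies to $v$. By (4), $F$ is smooth and $DF=\Phi$.

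For a direction $\nu=(f,g)$, let $w=Du(\mu)[\nu]$. Differentiating (2) and using the Piola identity gives

$$\operatorname{div}(A\nabla w)=A:D^2w+a\cdot\nabla w=z=\operatorname{div}b,\tag{12}$$

where

$$z=f-g(T)\det DT,\qquad b=(\operatorname{cof}DT)\,(Rg)(T)-Rf.$$

Let $I$ index a finite collection of further directions. A subscript $I$ denotes the mixed derivative in $(t_i)_{i\in I}$, at zero, along $\mu+\sum t_i\nu_i$. Put $\omega_I=\prod_{i\in I}[\nu_i]_N$. Assume that the second components of $\mu$, $\nu$ and these $\nu_i$ have degree at most $2N$. We claim that

$$\|\nabla w_I\|_X\lesssim\|R\nu\|_X\,\omega_I\quad(X=L^2,C^\alpha),\qquad\|D^2w_I\|_{C^\alpha}\lesssim[\nu]_N\,\omega_I.\tag{13}$$

We argue by induction on $|I|$, for all choices of directions at once. The argument includes the base case $I=\emptyset$. For nonempty $I'\subseteq I$, apply the induction hypothesis with one member of $I'$ in the role of $\nu$. This gives

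$$\|D^2u_{I'}\|_{C^\alpha}+N\|\nabla u_{I'}\|_{C^\alpha}\lesssim\omega_{I'}.\tag{14}$$

Let $h$ be a fixed trigonometric polynomial of degree at most $2N$, and let $P$ be a fixed polynomial in the entries of a matrix. By the chain rule, each term of $(h(T)P(DT))_{I'}$ is a product of

- one factor $(\nabla^kh)(T)$,
- exactly $k$ factors of the form $\nabla u_{I''}$,
- some factors of the form $D^2u_{I''}$, and a polynomial in $DT$.

The nonempty sets $I''$ that occur form a partition of $I'$. Composition with $T$ is bounded on $X$, so the first factor has $X$ norm $\lesssim N^k\|h\|_X$. By (14), the $k$ gradient factors absorb $N^k$. Hence

$$\|(h(T)P(DT))_{I'}\|_X\lesssim\|h\|_X\,\omega_{I'}.$$

The density $q$ depends linearly on the $t_i$, and $\|\nu_i\|_{C^\alpha}\le[\nu_i]_N$. Therefore, for every $I'\subseteq I$,

$$\|A_{I'}\|_{C^\alpha}\lesssim\omega_{I'},\quad\|a_{I'}\|_{C^\alpha}\lesssim N\omega_{I'},\quad\|b_{I'}\|_X\lesssim\|R\nu\|_X\,\omega_{I'},\quad\|z_{I'}\|_{C^\alpha}\lesssim\|\nu\|_{C^\alpha}\,\omega_{I'}.$$

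Differentiating the divergence form of (12) yields

$$\operatorname{div}(A\nabla w_I)=\operatorname{div}\Big(b_I-\sum_{I'\subsetneq I}A_{I\setminus I'}\nabla w_{I'}\Big).$$

On the torus, a solution of $\operatorname{div}(A\nabla y)=\operatorname{div}Y$ satisfies $\|\nabla y\|_X\lesssim\|Y\|_X$. For $L^2$ this is the energy estimate. For $C^\alpha$ it follows from the Schauder estimate [7, Theorem 8.32] and the energy estimate. This proves the first part of (13).

Differentiating the other form of (12) yields

$$A:D^2w_I=z_I-\sum_{I'\subsetneq I}A_{I\setminus I'}:D^2w_{I'}-\sum_{I'\subseteq I}a_{I\setminus I'}\cdot\nabla w_{I'}.$$

By the induction hypothesis and the part just proved, the right side has $C^\alpha$ norm $\lesssim[\nu]_N\omega_I$. The same bound holds for $\|w_I\|_\infty$, because $w_I$ has mean zero. The Schauder estimate [7, Theorem 6.2] now completes the induction.

In case (a), the same argument applies to $v$, and

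$$D^mF(\mu)[\nu_1,\dots,\nu_m]=-2\big\langle(u_{\{2,\dots,m\}},\,v_{\{2,\dots,m\}}),\,\nu_1\big\rangle.$$

Integrate by parts, and apply (13) with $X=L^2$, $\nu=\nu_2$ and $I=\{3,\dots,m\}$. This gives (5). In case (b), the term with $v$ vanishes and all second components are constant, so (13) applies with $N=1$. ∎

### 6.2 Proof of Theorem 2

Write $X\lessapprox Y$ if $X\le C_\alpha n^{C\alpha}Y$ for every small $\alpha>0$, with $C$ independent of $\alpha$. The estimator does not depend on $\alpha$, so in the final bound this loss is at most $C_\eta n^\eta$. Logarithmic factors are absorbed by the notation.

Let $\bar\mu=S_{N_J}\mu$, $e_0=\Pi_0\mu-\hat\mu$, and $e_j=\Pi_j\mu$ for $j\ge1$. Then

$$\bar\mu-\hat\mu=\sum_{j=0}^Je_j,\qquad \hat e^{(i)}_j=e_j+\xi^{(i)}_j,\qquad\xi^{(i)}_j=\Pi_j(\mu^{(i)}-\mu).$$

For different $i\ge1$, the noises $\xi^{(i)}_j$ are independent of each other and of the pilot. The first lemma records the sizes of these objects.

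**Lemma 6.** *There is an event $\mathcal E$, determined by the pilot and of probability $1-O(n^{-2})$, on which $\|\hat\mu-\mu\|_\infty=o(1)$ and every pair on the segment $[\hat\mu,\bar\mu]$ satisfies the density bounds of Proposition 1 with a fixed $\Lambda$. If $d\ge3$, the following also hold for $j\le J$ and $N\ge N_j$.*

*(a) On $\mathcal E$, we have $\|e_j\|_{-1}\lessapprox N_j^{-s-1}$ and $[e_j]_{N^\kappa}\lessapprox N_j^{-s}(N/N_j)^\kappa$.*

*(b) There is a centered Gaussian direction $G_j$ of degree at most $2N_j$ whose covariance dominates that of $\xi_j^{(i)}$, and*

$$\mathbb E\|G_j\|_{-1}^2\lessapprox N_j^{d-2}/n,\qquad\mathbb E[G_j]^2_{N^\kappa}\lessapprox(N_j^d/n)(N/N_j)^{2\kappa}.$$

*(c) Suppose a linear functional satisfies $|L(\nu)|\le\|\nu\|_{-1}$ on the directions in the range of $\Pi_j$. Then $\mathbb EL(\xi_j^{(i)})^2\lessapprox N_j^{-2}/n$ for $j\ge1$, and $\mathbb EL(\xi_0^{(i)})^2\lessapprox1/n$.*

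*When $\kappa=0$, all these directions have second component zero.*

**Proof.** Standard approximation estimates give $\|\mu-S_N\mu\|_\infty\lesssim N^{-s}$ and $\|S_N\mu\|_{C^s}\lesssim1$. They also give $\|e_j\|_\infty+N_j\|Re_j\|_\infty\lesssim N_j^{-s}$ for $j\ge1$.

At a fixed point, $e_0$ is an average of $n'$ independent centered variables whose size and variance are $O(N_0^d)$. For $Re_0$ and $d\ge3$, the size is $O(N_0^{d-1})$ and the variance is $O(N_0^{d-2})$. The supremum of either function is controlled by its values on a grid of $O(N_0^d)$ points. Since $N_0^d/n=N_0^{-2s}$, Bernstein's concentration inequality shows that, with probability $1-O(n^{-2})$,

$$\|e_0\|_\infty\le N_0^{-s}\log^2n,\qquad\text{and, if }d\ge3,\quad\|Re_0\|_\infty\le N_0^{-s-1}\log^2n.$$

Call this event $\mathcal E$. On it $\|e_0\|_{C^\alpha}=o(1)$. This proves the first assertion and (a).

For a test pair $h$ of mean zero, the bound $p,q\le M$ gives

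$$\mathbb E\langle h,\xi^{(i)}_j\rangle^2\le(M/n')\|\Pi_jh\|_{L^2}^2.\tag{15}$$

We may therefore take $G_j=\sqrt{M/n'}\,\Pi_jW$, where $W$ is white noise with its constant mode removed. The pointwise variances of $G_j$ and $RG_j$ are $O(N_j^d/n')$ and $O(N_j^{d-2}/n')$. The Gaussian maximal inequality on a grid gives (b). Part (c) follows from (15), because for $j\ge1$ the range of $\Pi_j$ has no frequencies below $N_j/2$. ∎

The second lemma will show that every retained interaction has small variance. For $1\le k\le m$, put $k'=\max\{k,2\}$ and

$$V_k=\frac12+\beta_1+\beta_{k'}+s\sum_{i<k}\beta_i+\frac12\sum_{i>k}(1-d\beta_i)-\kappa\sum_{i\notin\{1,k'\}}(\beta_2-\beta_i),\tag{16}$$

where the indices $i$ range over $1,\dots,m$.

**Lemma 7.** *Suppose $d\ge2s+4$ and (6) holds. If $\bar\beta\ge\beta_1\ge\dots\ge\beta_m\ge\beta_0$ and $B\le\rho$, then $V_k\ge\rho$ for every $k$. If also $\beta_k=\beta_0$, then $V_k-\beta_k\ge\rho$.*

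**Proof.** We use the identity $(1-d\beta_0)/2=s\beta_0$ throughout. If $k\ge2$ and $\beta_i=\beta_0$ for every $i>k$, then

$$V_k-\beta_k=\frac12+(1+s)\beta_1+\sum_{i\notin\{1,k\}}\big[s\beta_i-\kappa(\beta_2-\beta_i)\big]\ge\frac12+(1+s)\beta_0\ge\rho,\tag{17}$$

because each bracket is at least $\gamma(\bar\beta)>0$. If $k=1$ and $\beta_1=\beta_0$, then $V_1-\beta_1=\frac12+\beta_0+(m-1)s\beta_0\ge\rho$. This proves the second assertion.

For the first assertion, lowering $\beta_1$ to $\beta_2$ decreases both $B$ and $V_k$. We may thus work in the simplex

$$\bar\beta\ge\beta_1=\beta_2\ge\dots\ge\beta_m\ge\beta_0.$$

One vertex is $(\beta_0,\dots,\beta_0)$. The edges leaving it are indexed by $j=2,\dots,m$. On edge $j$, the first $j$ coordinates equal some $\beta\in[\beta_0,\bar\beta]$ and the others equal $\beta_0$, so

$$B=(2+js)\beta+(m-j)\gamma(\beta).$$

At all the other vertices, $B\ge(2+2s)\bar\beta=\rho$. Hence every extreme point of the part of the simplex where $B\le\rho$ lies on one of these edges. Since $V_k$ is affine, it suffices to check such points.

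If $k\ge j$, then (17) applies. If $k<j$, put $l=j-k+1\ge2$. Then

$$V_k=2\beta+\frac{l-(l-1)d\beta}2+(k-1)s\beta+(m-j)\gamma(\beta)\ge2\beta+\frac{l-(l-1)d\beta}2.$$

The last expression decreases in $\beta$, since $d>4$, and it equals $r_l$ at $\beta=r_l/(2+ls)$. We have $(2+ls)\beta\le B\le\rho<r_l$. Therefore $V_k\ge r_l>\rho$. ∎

We now bound the sources of error. Because of clipping, the complement of $\mathcal E$ contributes $O(n^{-2})$ to (8). Clipping is 1-Lipschitz, and it changes $F(\mu)+\langle\Phi(\mu),\mu_n-\mu\rangle$ by $O(1/n)$ in expectation. It is therefore enough to study the unclipped estimator on $\mathcal E$.

*Smoothing.* The difference $\mu-\bar\mu$ has no frequencies below $N_J$. In (4) we may thus replace each potential $\Phi$ by $\Phi-S_{N_J/2}\Phi$. Applying (3) with a non-integer $t\in(s-\alpha,s)$ gives

$$|F(\mu)-F(\bar\mu)|\lesssim N_J^{-t-2}N_J^{-s}\lessapprox n^{-\rho}.$$

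*Linear term.* Its estimation error is $\langle S_{N_J}\Phi(\hat\mu),\mu^*-\mu\rangle$. The pairs of densities bounded below by $1/\Lambda$, with $C^\alpha$ norms at most $\Lambda$, form a compact set in the supremum norm. By (3), the Arzelà–Ascoli theorem and uniqueness, $\Phi$ is continuous on this set, and hence uniformly continuous. It follows that $\|S_{N_J}\Phi(\hat\mu)-\Phi(\mu)\|_\infty=o(1)$ uniformly on $\mathcal E$. The pair $\mu^*$ is independent of the pilot and omits only $o(n)$ observations. The error therefore differs from $\langle\Phi(\mu),\mu_n-\mu\rangle$ by $o(n^{-1/2})$ in $L^1$.

*Taylor remainder.* If $d<2s+4$, then $K=1$ and (5) bounds the remainder by $C\|e_0\|_{-1}^2$. Its expectation is $\lessapprox(1+N_0^{d-2})/n\lesssim n^{-\rho}$, which finishes the proof in this case. Assume from now on that $d\ge2s+4$. Lemma 6(a) gives $[\bar\mu-\hat\mu]_{N_J^\kappa}\lessapprox n^{-\gamma(\bar\beta)}$. By (5), the expansion of $F(\bar\mu)$ to order $K$ around $\hat\mu$ has remainder $\lessapprox n^{-(K-1)\gamma(\bar\beta)}\le n^{-1}$.

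*Discarded tuples.* Expand the Taylor term of order $m$ into the terms $D^mF(\hat\mu)[e_{j_1},\dots,e_{j_m}]$. By symmetry, order the frequencies decreasingly, and apply (5) with $N=N_{j_2}^\kappa$. Lemma 6(a) shows that the term is $\lessapprox n^{-B}$. For a discarded tuple this is at most $n^{-\rho}$.

*Retained tuples.* Condition on the pilot and order the frequencies in the same way. Substitute $\hat e=e+\xi$ and expand. The estimation error is a sum of $2^m-1$ terms, each with at least one noise argument. Fix one such term, and let $k$ be the position of its first noise argument.

The term is linear in each of its independent noise arguments. Replace these arguments one at a time, except the one at position $k$, by independent copies of the Gaussians in Lemma 6(b). No replacement decreases the second moment.

Now apply (5) with $N=N_{j_2}^\kappa$, placing the norms $\|\cdot\|_{-1}$ on positions $1$ and $k'$. Position $k$ is one of these two. Integrate over that position using Lemma 6(c), and then over the Gaussians. Up to $\lessapprox$, the root mean square is bounded by the product of the following factors:

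- $n^{-1/2}$ for position $k$;
- $n^{-s\beta_i}$ for each position $i<k$;
- $n^{-(1-d\beta_i)/2}$ for each position $i>k$, which also covers a deterministic argument because $(1-d\beta_i)/2\le s\beta_i$;
- $n^{-\beta_i}$ for each $i\in\{1,k'\}$, except for $i=k$ when $j_k=0$;
- $n^{\kappa(\beta_2-\beta_i)}$ for each $i\notin\{1,k'\}$.

The product is $n^{-V_k}$ if $j_k\ge1$, and $n^{-(V_k-\beta_k)}$ if $j_k=0$. By Lemma 7 it is at most $n^{-\rho}$ in both cases. Summing over the polylogarithmically many tuples proves (8). ∎

### 6.3 Proof of Theorem 3

The upper bound follows from Theorem 2. For the parametric lower bound, take $p_t=1+t\cos(2\pi x_1)$. The optimal map to the uniform density adds $t\sin(2\pi x_1)/(2\pi)$ to $x_1$, so $F(p_t,1)=t^2/(8\pi^2)$. Le Cam's two-point method [12], applied to a small fixed $t>0$ and to $t+cn^{-1/2}$, gives $\mathcal R_n^{\rm unif}\gtrsim n^{-1/2}$.

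The other lower bounds use two priors [21, Section 2.7.4]. Suppose that the two resulting laws of the data are within total variation $1/4$. Suppose also that $F\le y$ with probability at least $7/8$ under one prior, and $F\ge y+2\delta$ with probability at least $7/8$ under the other. Then the minimax risk is at least $\delta/4$.

Partition $[0,1)^d$ into cubes $Q$ of side $\ell$, with centers $z_Q$. We use densities of the form

$$p(x)=1+b_{\theta_Q}(x-z_Q)\quad\text{on }Q,$$

where each $b_\theta$ has integral zero and $|b_\theta|\le a\le1/2$. Under either prior, the $\theta_Q$ are independent. Their law is $\pi_0$ or $\pi_1$, which put mass $2^{1-m}\binom m\theta$ on the even and on the odd $\theta\in\{0,\dots,m\}$, respectively. Integration against $\pi_0-\pi_1$ is a multiple of an $m$-th finite difference, so it annihilates polynomials of degree less than $m$.

**Lemma 8.** *Suppose $b_\theta(x)$ is a polynomial in $\theta$ of degree at most $D$. Put $\lambda=n\ell^d$ and $i_0=\lceil m/D\rceil$, and assume $\lambda a^2\le1$. The total variation distance between the two laws of the data satisfies*

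$$\mathrm{TV}\lesssim\ell^{-d}(\lambda a^2)^{i_0/2}.$$

*If $\lambda\le1$, then also $\mathrm{TV}^2\lesssim\ell^{-d}(\lambda a^2)^{i_0}$.*

**Proof.** The cube containing each observation has the same law for every parameter value. Conditionally on these labels, different cubes are independent. Consider a cube with $k$ observations, and let $L_0,L_1$ be their two mixture densities relative to the uniform law. Then

$$L_0-L_1=\sum_{I\subseteq\{1,\dots,k\}}\int\prod_{i\in I}b_\theta(x_i-z_Q)\,d(\pi_0-\pi_1)(\theta).$$

The summands are orthogonal because $b_\theta$ has mean zero, and they vanish when $|I|<i_0$. Hence

$$\|L_0-L_1\|_2^2\le4\sum_{i\ge i_0}\binom kia^{2i}.$$

Since $k$ is binomial, $\mathbb E\binom ki\le\lambda^i/i!$. Summing the total variation distances of the cubes proves the first bound.

For the second bound, note that $L_0\ge2^{-k}$. The squared Hellinger distance within the cube is thus at most $2^k\|L_0-L_1\|_2^2$. Moreover, $\mathbb E\,2^k\binom ki\le e^\lambda(2\lambda)^i/i!$. Squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$, which proves the claim. ∎

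Fix $m\ge2$ with $r_m<1/2$. This inequality implies $d>2ms+4$. Choose a nonzero smooth function $\Psi\ge0$ with compact support in $(0,4^{-d})$. For a small constant $c>0$, set

$$b_\theta(x)=\tau\theta\,\Psi'(|x/\ell|^d),\qquad\tau=c\ell^s,\qquad\ell^{-1}=\big\lceil n^{m/(2ms+(m-1)d)}\big\rceil.$$

Then $p\in\mathcal P$ and $\lambda\le1$. Lemma 8 with $D=1$ gives $\mathrm{TV}^2\lesssim c^{2m}$, which is small.

The transport cost can be computed exactly. In each cube, consider the radial map that sends $t=|x/\ell|^d$ to $t+\tau\theta\Psi(t)$. It pushes $p$ to the uniform density and is the identity near the boundary of the cube. Together these maps form the gradient of a convex function, so they are optimal. With $\sigma_d$ the volume of the unit ball,

$$F(p,1)=\ell^{d+2}\sum_QH(\tau\theta_Q),\qquad H(\tau)=\sigma_d\int\big((t+\tau\Psi)^{1/d}-t^{1/d}\big)^2(1+\tau\Psi')\,dt.$$

The function $t\mapsto\int_t^{t+\tau\Psi(t)}(y^{1/d}-t^{1/d})^2dy$ has compact support, so its derivative integrates to zero. This gives

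$$H(\tau)=\frac{2\sigma_d}d\int t^{1/d-1}\int_t^{t+\tau\Psi(t)}(y^{1/d}-t^{1/d})\,dy\,dt.$$

Since $d\ge2$, we obtain

$$H^{(m)}(0)=\frac{2\sigma_d}d\prod_{i=0}^{m-2}\Big(\frac1d-i\Big)\int t^{2/d-m}\Psi(t)^m\,dt\ne0.$$

The $m$-th finite difference of $H$ with step $\tau$ is therefore of exact order $\tau^m$. Hence the two prior means of $F$ differ by $\asymp\ell^{2+ms}$.

Under either prior, $F$ has standard deviation $O(\ell^{2+2s+d/2})$. This is $o(\ell^{2+ms})$ because $d>2ms$. Chebyshev's inequality now gives $\mathcal R^{\rm unif}_n\gtrsim\ell^{2+ms}\asymp n^{-r_m}$. ∎

### 6.4 Proof of Theorem 4

We first check that $\bar r=\min\{r_2,r_3,r_\star\}$. If $s\ge2/5$, then (10) shows that $r_m$ increases for $m\ge3$. If $s<2/5$, then $d/(2s+d)>1/2$, and so

$$\frac{r_\star}{r_m}=\frac{(1+s)^2}{1+ms/2}\Big(1-\frac{d}{m(2s+d)}\Big)\le\frac{(1+s)^2}{1+ms/2}\Big(1-\frac1{2m}\Big).$$

For $m\ge5$ this is at most one because $(1+s)^2\le1+5s/2$. For $m=4$ it is at most one because $s^2\le(1+s)^2/8$.

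The upper bound now follows from Theorem 2, and (11) is the condition $\bar r>1/2$. Since $\mathcal R_n\ge\mathcal R_n^{\rm unif}$, it remains to prove $\mathcal R_n\ge n^{-r_\star-o(1)}$ when $r_\star<1/2$. In that case $d>4s(s+1)$.

*Construction.* Fix a small $\eta>0$ and a large integer $m>d+2$. For a small constant $c>0$ depending on $m$, put

$$\ell^{-1}=\lceil n^{\beta_0+\eta}\rceil,\qquad h=c\ell^{s+1}.$$

Choose a smooth function $W$, compactly supported in $(-1/2,1/2)^d$, with $W(x)=x_1$ for $|x|\le1/3$. Choose a nonzero smooth function $\zeta$ supported in $\{|x|\le1/4\}$. In coordinates centered at a cube, define

$$w(x)=h\ell\,W(x/\ell),\qquad G(x)=c\,h^{s+1}\zeta(x/\ell)\sin(\pi x_1/h),\qquad g=\partial_1G.$$

On a cube with parameter $\theta$, set

$$T=\mathrm{id}+\theta\nabla w,\qquad p=\det DT+g,\qquad q=1+g.$$

The $k$-th derivatives of $\det DT-1$ and of $g$ are $O(c\ell^{s-k})$ and $O(ch^{s-k})$, respectively. Both functions have integral zero on each cube. Thus $p,q\in\mathcal P$. The density $q$ does not depend on the parameters, so its sample carries no information about them.

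The function $b_\theta=p-1$ has degree at most $d$ in $\theta$ and size $a\lesssim\ell^s$. Hence $\lambda a^2\lesssim n^{-\eta}$, and Lemma 8 gives $\mathrm{TV}\lesssim\ell^{-d}n^{-\eta m/(2d)}$. This tends to zero if $m$ is large enough.

*Decomposition of the cost.* We use the stability argument of [8, 17]. Let $\tilde w$ be the periodic function equal to $\theta_Qw$ on each cube $Q$. Let $U=|x|^2/2+\tilde w$, and put

$$\varphi=-2\tilde w,\qquad\psi(y)=|y|^2-2U^*(y).$$

Since $D^2U=I+o(1)$ uniformly, Taylor's formula for $U^*$ at $T(x)$ gives

$$|x-y|^2-\varphi(x)-\psi(y)=2\big(U(x)+U^*(y)-x\cdot y\big)=(1+o(1))\,|T(x)-y|^2.$$

Minimize over integer translates of $y$, and then over couplings, to obtain

$$F(p,q)=\int\varphi p+\int\psi q+(1+o(1))\,F(T_\#p,q).\tag{18}$$

On the ball of radius $\ell/3$ in a cube, $T$ translates the first coordinate by $\theta h=o(\ell)$. On the support of $g$ we therefore have $\varphi=-2\theta hx_1$ and $\psi=2\theta hx_1-\theta^2h^2$. Their sum is constant there, so $\int_Q(\varphi+\psi)g=0$. It follows that

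$$\int\varphi p+\int\psi q=\sum_Q\theta_Q^2\int|\nabla w|^2\det(I+\theta_QD^2w).$$

Each summand is a polynomial in $\theta_Q$ of degree at most $d+2<m$, and has size $O(\ell^dh^2)$. The sum thus has the same mean under both priors, and standard deviation $O(\ell^{d/2}h^2)$. This is $o(h^{2s+2})$ because $d>4s(s+1)$.

*The alignment term.* On each cube, $T_\#p=1+g(\cdot-\theta h\mathbf e_1)$, where $\mathbf e_1$ is the first coordinate vector. The shift is by $\theta$ half-periods of the ripple, so

$$G(\cdot-\theta h\mathbf e_1)=(-1)^\theta G+O(h^{s+2}/\ell),\qquad g(\cdot-\theta h\mathbf e_1)=(-1)^\theta g+O(h^{s+1}/\ell).$$

Suppose every $\theta_Q$ is even. On each segment crossing a cube parallel to $\mathbf e_1$, the densities $T_\#p$ and $q$ have equal mass and are at least $1/2$. Their cumulative integrals differ by $O(h^{s+2}/\ell)$. Monotone rearrangement along these segments moves points by at most that order. Hence $F(T_\#p,q)=o(h^{2s+2})$.

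Suppose every $\theta_Q$ is odd. The function $q-1$ has Lipschitz constant $O(h^{s-1})$, and

$$\int(q-1)(q-T_\#p)=2\|q-1\|_{L^2}^2+o(h^{2s})\asymp h^{2s}.$$

Therefore $W_2(T_\#p,q)\ge W_1(T_\#p,q)\gtrsim h^{s+1}$.

By (18) and Chebyshev's inequality, the two priors separate $F$ by a constant multiple of $h^{2s+2}$, with probability tending to one. We conclude that

$$\mathcal R_n\gtrsim h^{2s+2}\asymp n^{-r_\star-2(s+1)^2\eta}.$$

Since $\eta>0$ is arbitrary, the theorem follows. ∎

### 6.5 Proof of Corollary 5

Multiply the coordinates of each observation by independent random signs and divide by two. This turns a density $p$ on the cube into the density $\tilde p(x)=p(2|x_1|,\dots,2|x_d|)$ on $[-1/2,1/2]^d$. For $s\le1$, its periodic extension has $C^s$ norm at most $2M$ and is bounded below by $1/M$.

Applying common signs to an optimal coupling shows that $W_2(\tilde p,\tilde q)\le W_2(p,q)/2$. The folding map from the torus to the cube is 2-Lipschitz, which gives the reverse inequality. The upper bounds therefore transfer to the cube.

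Every map used in Sections 6.3 and 6.4 preserves $[0,1]^d$. Those lower bounds thus hold for the Euclidean distance by the same proofs, with the minimization over integer translates omitted. ∎
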